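# Estimating tr(f(A)) for nonsymmetric matrices via symmetrized stochastic Lanczos quadrature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ubaru, Chen, and Saad proved that stochastic Lanczos quadrature (SLQ) estimates $\mathrm{tr}(f(A))$ to relative error $\varepsilon$ when $A$ is symmetric positive definite and $f$ is analytic and of one sign. We remove the symmetry assumption. Let $A$ have real eigenvalues and an eigenvector matrix of condition number at most $\chi$. The best earlier bound known to us, that of Hutch++, is of order $\chi/\varepsilon$ products with a polynomial approximation of $f(A)$. Using products with both $A$ and $A^\top$, in exact arithmetic, we reduce this to $(\chi/\varepsilon)^{2/3}+\chi^{1/2}/\varepsilon$, up to logarithmic factors. For nonconstant $f$ and small $\varepsilon$, we prove that order $\chi/\varepsilon$ is necessary without the transpose. We also give an additive error bound that covers nondiagonalizable matrices and whose cost is linear in $\chi$ instead of quadratic. For fixed nonconstant $f$, this second bound is optimal up to logarithmic factors when the dimension is sufficiently large. Whether the exponents in the relative error bound are optimal remains open.

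**Key words.** trace estimation, Lanczos algorithm, nonnormal matrices, matrix functions, matrix-vector complexity

**AMS subject classifications.** 65C05, 65D32, 65F60, 68Q17

## 1. Introduction.

Traces of matrix functions are needed for many matrices that are not symmetric, including preconditioned operators, transition matrices, and discretized transport operators. Given $A\in\mathbb R^{n\times n}$ with eigenvalues $\lambda_i$, the task is to approximate
$$\mathrm{tr}(f(A))=\sum_{i=1}^n f(\lambda_i)$$
from few *products*, by which we mean multiplications of a vector by $A$ or $A^\top$.

For symmetric positive definite (SPD) $A$, the main theorem of Ubaru, Chen, and Saad [19, Theorem 4.1] gives relative error $\varepsilon$ with probability $1-\eta$. It requires $f$ to be analytic in a Bernstein ellipse and of one sign on the spectral interval. It uses $O(\varepsilon^{-2}\log(2/\eta))$ random vectors, with a number of Lanczos steps per vector that is logarithmic in $1/\varepsilon$.

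The trace is invariant under similarity, but the variance of the stochastic estimator is not. Suppose that
$$A=X\Lambda X^{-1},\qquad \|X\|\,\|X^{-1}\|\le\chi,\qquad \Lambda\text{ diagonal with entries in }[\lambda_{\min},\lambda_{\max}],\tag{1}$$
where $X$ is unknown. The Frobenius and nuclear norms of $f(A)$ can be of order $\chi$ times those of $f(\Lambda)$. The bound for Hutchinson's estimator [12] then becomes $\chi^2/\varepsilon^2$ products with $f(A)$. The nuclear norm guarantee of Hutch++ [13] gives $\chi/\varepsilon$.

**Our contribution.** We write $\mathrm{tr}(f(A))$ as a multiple of the difference of two SPD log-determinants and apply SLQ to each. The variance then grows only logarithmically with $\chi$, and the number of Lanczos steps grows linearly. This leads to three results.

- Under (1), and with the hypotheses of [19] on $f$, relative error $\varepsilon$ costs $(\chi/\varepsilon)^{2/3}+\chi^{1/2}/\varepsilon$ products with a polynomial approximation of $f(A)$ or its transpose, up to logarithmic factors (Theorem 4.1).
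- For fixed $f$, additive error $\omega\sqrt n$ costs $1+\chi/\omega+\chi/\omega^2$ products, up to logarithmic factors. This extends to nondiagonalizable matrices and complex spectra, with $\chi$ a spectral set constant (Theorem 4.2).
- For nonconstant $f$, we prove lower bounds against all randomized adaptive algorithms (Theorem 5.1). They match the additive bound in sufficiently large dimension. They also show that the dependence on $\chi$ in the earlier bounds cannot be improved without $A^\top$.

The gain over Hutch++ is a factor $\min\{(\chi/\varepsilon)^{1/3},\chi^{1/2}\}$, divided by logarithmic factors. For symmetric matrices we claim no improvement over Hutch++.

**Related works and comparison.** In the symmetric case, the analysis of [19] was extended to indefinite $f(A)$ in [3]. The cost has been reduced by deflation [13], by reuse of Krylov spaces [1], and by multilevel sampling [11]. Spectral densities of normal matrices are treated in [15]. Access to the transpose is known to change the complexity of linear systems [6] and of Frobenius norm estimation [9]. Our results give such a separation for the trace itself.

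Several of our ingredients are borrowed. Passing from eigenvalues to singular values through a determinant is the idea of Girko's Hermitization [8], and [19, section 2.1] uses it for $\log|\det A|$. The use of deflation together with spectral windows follows [13, 16]. Lemma 5.3 is a form of the rotation argument used in [2, 6, 15], and Lemma 5.4 uses the classical Blaschke–Potapov factors [17]. To our knowledge, the estimator and the resulting dependence on $\chi$ are new.

**Outline.** Section 2 describes the matrices covered, and section 3 presents the method. Section 4 proves the upper bounds, and section 5 proves the lower bounds. Throughout, arithmetic is exact, $\|\cdot\|$ is the spectral norm for matrices, and constants in $O(\cdot)$ are absolute.

## 2. Applications.

### 2.1. Matrices similar to symmetric ones.

If $A=P^{-1}S$ with $P$ and $S$ SPD, then (1) holds with $\chi=\mathrm{cond}(P)^{1/2}$. If $A$ is the transition matrix of a reversible chain with positive stationary distribution $\pi$, it holds with $\chi=(\max\pi_i/\min\pi_i)^{1/2}$. Our method needs a bound on $\chi$, but no access to $P$ or $\pi$.

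### 2.2. General matrices.

Let $E_\rho$ be the open Bernstein ellipse with parameter $\rho>1$, mapped to have foci $\lambda_{\min}$ and $\lambda_{\max}$. Let $\Omega$ be the closure of $E_{\rho_0}$, or the interval itself if $\rho_0=1$. A weaker assumption than (1) is
$$\|p(A)\|\le\chi\max_{\Omega}|p|\quad\text{for all polynomials }p.\tag{2}$$
Condition (1) implies (2) with $\rho_0=1$. By Cauchy's formula, every matrix with spectrum in the interior of $\Omega$ satisfies (2) for some $\chi$. If $\Omega$ contains the numerical range, $\chi=1+\sqrt2$ suffices [4].

## 3. Symmetrized stochastic Lanczos quadrature.

The method rests on the following identity, which we apply with $B=f(A)$.

**Lemma 3.1.** *Let $B$ be a real square matrix, let $t>0$, and put $G_\pm=e^{\pm tB}$. Then*
$$2t\,\mathrm{tr}(B)=\log\det\frac{I+G_+^\top G_+}{2}-\log\det\frac{I+G_-^\top G_-}{2}.\tag{3}$$

*Proof.* If $G_+$ has singular values $\sigma_i$, then $G_-=G_+^{-1}$ has singular values $1/\sigma_i$. The right side equals
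$$\sum_i\log\frac{1+\sigma_i^2}{1+\sigma_i^{-2}}=2\sum_i\log\sigma_i=2\log\det e^{tB}=2t\,\mathrm{tr}(B).\qquad\square$$

Both matrices in (3) have smallest eigenvalue at least $1/2$. If $\|G_\pm\|\le k$, the Lanczos algorithm therefore needs about $k$ steps. Applied directly to $G_+^\top G_+$, the same analysis would require about $k^2$.

**Algorithm 1.** Trace by symmetrized SLQ.

> **Input:** routines that apply real approximations $G_\pm\approx e^{\pm tB}$ and their transposes; parameters $t$, $m$, $\mathrm{n_v}$.
>
> **For** each sign, with $C_\pm=(I+G_\pm^\top G_\pm)/2$:
> 1. Draw $\mathrm{n_v}$ new independent Rademacher vectors and scale them to unit length.
> 2. From each, run $m$ Lanczos steps on $C_\pm$, obtaining tridiagonal matrices $T^{(l)}$.
> 3. Set $\Gamma_\pm=(n/\mathrm{n_v})\sum_l e_1^\top\log(T^{(l)})e_1$.
>
> **Output:** $\Gamma=(\Gamma_+-\Gamma_-)/(2t)$.

**Computational cost.** The algorithm makes at most $4m\,\mathrm{n_v}$ products with $G_\pm$ or $G_\pm^\top$, which will be applied as polynomials. The parameter $t$ trades depth against variance. As $t\to0$ one recovers Hutchinson's estimator. Increasing $t$ lengthens the Lanczos runs, but the logarithm then damps the large singular values caused by nonnormality.

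## 4. Analysis.

Our main result follows. The algorithm is given the bounds in its statement, but not $X$.

**Theorem 4.1.** *Let $A\in\mathbb R^{n\times n}$ satisfy (1). Let $f$ be analytic with $|f|\le M_\rho$ in $E_\rho$, and real with $|f|\ge m_f>0$ on $[\lambda_{\min},\lambda_{\max}]$. For $\varepsilon,\eta\in(0,1)$ put*
$$d=\max\left\{1,\left\lceil\frac{1}{\log\rho}\log\frac{8M_\rho}{(\rho-1)\varepsilon m_f}\right\rceil\right\},\qquad \ell=\log\frac{3n\chi M_\rho}{\varepsilon m_f}.$$
*There is a randomized algorithm that makes*
$$O\!\left(d\left[\left(\frac\chi\varepsilon\right)^{2/3}+\frac{\chi^{1/2}}{\varepsilon}\right]\ell^9\log\frac2\eta\right)$$
*products with $A$ and $A^\top$ and returns $\Gamma$ with*
$$\Pr\Big[|\mathrm{tr}(f(A))-\Gamma|\le\varepsilon\,|\mathrm{tr}(f(A))|\Big]\ge1-\eta .$$

For example, let $f(x)=1/x$, $\lambda_{\min}>0$, and $\kappa=\lambda_{\max}/\lambda_{\min}$. The ellipse through $\lambda_{\min}/2$ gives $d=O(\sqrt\kappa\log(2\kappa/\varepsilon))$, as in the symmetric case.

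For additive error, a single call of Algorithm 1 suffices.

**Theorem 4.2.** *Let $A\in\mathbb R^{n\times n}$ satisfy (2), and let $\varrho=\rho/\rho_0>1$. Let $f$ be analytic with $|f|\le M_\rho$ in $E_\rho$, and real on the interval. For $\omega>0$ put $\omega_0=\min\{\omega,1\}$ and*
$$d'=\max\left\{1,\left\lceil\frac1{\log\varrho}\log\frac{22n\chi}{(\varrho-1)\omega_0}\right\rceil\right\}.$$
*With suitable parameters, Algorithm 1 estimates $\mathrm{tr}(f(A))$ with root-mean-square error at most $\omega M_\rho\sqrt n$, using*
$$O\!\left(d'\left[1+\frac\chi\omega+\frac\chi{\omega^2}\right]\log^2(2\chi)\,\log\frac{2n}{\omega_0}\right)$$
*products with $A$ and $A^\top$.*

We first bound the error of Algorithm 1, which gives Theorem 4.2. We then apply that bound separately to each scale of the spectrum to obtain Theorem 4.1.

### 4.1. Error of the symmetrized estimator.

**Proposition 4.3.** *Let $B\in\mathbb R^{n\times n}$ satisfy $\|B^j\|\le\chi\mu^j$ for all $j\ge1$, where $\chi\ge1$ and $\mu>0$. Let $r\ge1$ be an integer, let $\omega>0$, and put*
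$$\omega_0=\min\{\omega,1\},\qquad t=\frac1{\mu\max\{\omega,1\}},\qquad k=2+2\chi t\mu,\qquad \xi=\frac{\omega_0}{4n}.$$
*Suppose that $\|G_\pm-e^{\pm tB}\|\le\xi$, and that each $G_\pm-I$ is within $\xi$ in norm of a matrix of rank at most $r$. With $m=\lceil k\log(2/\xi)\rceil$ and $\mathrm{n_v}=\lceil48\,\omega_0^{-2}\log^2k\rceil$, Algorithm 1 satisfies*
$$\big(\mathbb E|\Gamma-\mathrm{tr}(B)|^2\big)^{1/2}\le\omega\mu\sqrt r .$$
*The number of products with $G_\pm$ and $G_\pm^\top$ is*
$$O\big((1+\chi/\omega+\chi/\omega^2)\log^2(2\chi)\log(2n/\omega_0)\big).$$

*Proof.* Since $t\mu\le1$, we have $\|G_\pm\|\le1+\chi(e^{t\mu}-1)+\xi\le k$. The spectrum of $C_\pm$ therefore lies in $[1/2,(1+k^2)/2]$. There are three sources of error.

*Approximation of the exponential.* The function $\psi(\sigma)=\log((1+\sigma^2)/2)$ is 1-Lipschitz. By Weyl's inequality for singular values, replacing $e^{\pm tB}$ by $G_\pm$ changes each log-determinant in (3) by at most $n\xi$.

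*Quadrature.* On the interval above, the $j$th Chebyshev coefficient of the logarithm has modulus $2\beta^j/j$ for $j\ge1$, where
$$1-\beta=\frac2{\sqrt{1+k^2}+1}\ge\frac1k .$$
Truncation at degree $2m-1$ has error at most $(k/m)e^{-2m/k}\le\xi/2$. The $m$-point Gauss rule is exact for this degree, has its nodes in the interval, and has positive weights that sum to one. Its error is thus at most $\xi$ for each starting vector, and it is zero if Lanczos terminates early. This contributes at most $n\xi$ to each $\Gamma_\pm$.

These first two errors together change $\Gamma$ by at most $2n\xi/t=\omega_0/(2t)$.

*Sampling.* By the rank hypothesis and Weyl's inequality, all but at most $2r$ singular values of $G_\pm$ lie in $[1-\xi,1+\xi]$, where $|\psi|\le\xi$. For the others, $|\psi|\le2\log k$. Hence
$$\|\log C_\pm\|_F^2\le8r\log^2k+n\xi^2\le12r\log^2k .$$
For a Rademacher vector $z$ and any real $M$, we have $\mathbb E\,z^\top Mz=\mathrm{tr}(M)$ and $\mathrm{Var}(z^\top Mz)\le2\|M\|_F^2$ [12]. With exact quadratic forms, the variance of $\Gamma$ is therefore at most
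$$\frac{12r\log^2k}{\mathrm{n_v}t^2}\le\frac{r\omega_0^2}{4t^2}.$$

The total root-mean-square error is at most $\omega_0\sqrt r/t=\omega\mu\sqrt r$. The product count follows from $k\le4\chi$ and $k/\omega_0^2=O(1+\chi/\omega+\chi/\omega^2)$. $\square$

*Proof of Theorem 4.2.* A function analytic and bounded by $M$ in $E_\rho$ has Chebyshev coefficients at most $2M\rho^{-j}$ [18, Theorem 8.1]. The $j$th Chebyshev polynomial is bounded by $\rho_0^j$ on $\Omega$. Thus (2) extends to such functions, and $B=f(A)$ satisfies $\|B^j\|\le\chi M_\rho^j$.

Apply Proposition 4.3 with $\mu=M_\rho$ and $r=n$, so that the rank hypothesis holds automatically. Let $G_\pm$ be the degree $d'$ Chebyshev truncation of $e^{\pm tf}$, evaluated at $A$. Since $|e^{\pm tf}|\le e$ in $E_\rho$,
$$\|G_\pm-e^{\pm tB}\|\le\frac{2e\chi\varrho^{-d'}}{\varrho-1}\le\xi .\qquad\square$$

### 4.2. Deflation and splitting of the spectrum.

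Converting Theorem 4.2 directly to a relative bound would cost a power of $M_\rho/m_f$. To avoid this, we use two known facts.

**(F1)** [10, Theorem 10.5]. Let $F\in\mathbb R^{n\times n}$, $N\ge2$, and $2N+1\le n$. Let $V$ be an orthonormal basis for the images under $F$ of $2N+1$ independent standard Gaussian vectors. Then
$$\mathbb E\|F-VV^\top F\|_F\le\sqrt2\,\Big(\sum_{j>N}\sigma_j(F)^2\Big)^{1/2}.$$

**(F2)** [7, Lemma 25]. For $\gamma,\zeta\in(0,1/2)$ there is a real polynomial of degree $O(\gamma^{-1}\log(1/\zeta))$ that is bounded by one on $[-1,1]$ and is within $\zeta$ of $\mathrm{sign}(x)$ for $\gamma\le|x|\le1$.

**Proposition 4.4.** *Let $B=X\,\mathrm{diag}(b_j)X^{-1}\in\mathbb R^{n\times n}$ with $b_j\ge0$ and $\|X\|\|X^{-1}\|\le\chi$. Let a positive number $\tau\ge\mathrm{tr}(B)$ be given, let $\varepsilon\in(0,1)$ and $\ell\ge\log(3n\chi/\varepsilon)$, and put*
$$N=\big\lceil(\chi/\varepsilon)^{2/3}+\chi^{1/2}/\varepsilon\big\rceil .$$
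*With $O(N\ell^7)$ products with $B$ and $B^\top$, one can compute $\Gamma$ such that $|\Gamma-\mathrm{tr}(B)|\le\varepsilon\tau$ with probability at least $3/4$.*

*Proof.* Scale so that $\tau=1$, and order the $b_j$ decreasingly. Then $b_j\le1/j$ and $\|B\|\le\chi$. If $n\le2N$ we read the whole matrix, so assume $n>2N$. The choice of $N$ gives
$$\frac{\chi}{\varepsilon\sqrt N}\le N,\qquad \frac{\chi}{\varepsilon^2N}\le N.\tag{4}$$
We use tolerances $\zeta_1=e^{-C_1\ell}$ and $\zeta_2=e^{-C_2\ell}$. The absolute constant $C_1$ is taken sufficiently large, and then $C_2$ is taken sufficiently large in terms of $C_1$. Note that $n$, $N$, $\chi$, and $1/\varepsilon$ are all at most $e^\ell$.

*Step 1: deflation.* Draw $\theta$ uniformly from $[2/N,4/N]$. At most $N$ eigenvalues exceed $1/N$. With probability at least $39/40$, therefore, $|b_j-\theta|\ge1/(40N^2)$ for every $j$. Assume this holds.

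Let $F=(B/\theta)^q$ with $q\ge1$. Its eigenvalues are at distance at least $1/(160N)$ from the unit circle, so its resolvent has norm at most $160\chi N$ there. Since $b_j\le\theta/2$ for $j>N$, we also have $\sum_{j>N}\sigma_j(F)^2\le\chi^2n4^{-q}$.

Form $\tilde F=VV^\top F$ as in (F1), using $2q(2N+1)$ products. By Markov's inequality, $\|F-\tilde F\|\le60\chi\sqrt n\,2^{-q}$ with probability at least $39/40$. Assume this also holds.

Let $\Pi$ and $\tilde\Pi$ be the spectral projectors of $F$ and $\tilde F$ for the eigenvalues outside the unit circle. Integrating the resolvent identity over the circle gives, for a suitable $q=O(\ell)$,
$$\|\tilde\Pi-\Pi\|\le2(160\chi N)^2\|F-\tilde F\|\le\zeta_2 .$$
The matrix $\tilde\Pi$ is real, is known explicitly, and has rank at most $2N+1$. That many products give $\mathrm{tr}(B\tilde\Pi)$, which is within $n\chi\zeta_2\le\varepsilon/2$ of $\mathrm{tr}(B\Pi)$.

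Put $B_0=B(I-\Pi)/\theta$. Then $\mathrm{tr}(B)=\mathrm{tr}(B\Pi)+\theta\,\mathrm{tr}(B_0)$, and
$$B_0=X\,\mathrm{diag}(x_j)X^{-1},\qquad 0\le x_j\le1,\qquad \sum_jx_j\le N/2 .$$
It remains to estimate $\mathrm{tr}(B_0)$ to within $\varepsilon N/8$.

We can apply $\tilde B_0=B(I-\tilde\Pi)/\theta$ or its transpose with one product, and $\|\tilde B_0-B_0\|\le\chi N\zeta_2$. Let $h$ be a polynomial of degree at most $D\ge1$ with $|h|\le3$ on $[0,1]$. Markov's polynomial inequality gives $|h^{(j)}|\le3(2D^2)^j$ on $[0,1]$. Hence $|h|\le3e^2$ on the curve at distance $D^{-2}$ from $[0,1]$, where the resolvent of $B_0$ has norm at most $\chi D^2$. Cauchy's formula yields
$$\|h(\tilde B_0)-h(B_0)\|=O(\chi^3D^4N\zeta_2),\qquad\text{provided }\chi^2D^2N\zeta_2\le\tfrac12.\tag{5}$$
We will only need $D=O(N\ell^2)$, with a constant depending on $C_1$. For large $C_2$, the proviso holds and the error in (5) is at most $\zeta_1$.

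*Step 2: splitting.* Let $L=\lceil\log_2(100N)\rceil$ and $\varphi_0=1$. For $1\le l\le L$, take the polynomial $s$ of (F2) with $\gamma=2^{-l-3}$ and $\zeta=\zeta_1$. With $a=\frac34 2^{-l}$, set
$$\varphi_l(x)=\tfrac12\,s\!\left(\frac{a+\sqrt x}2\right)+\tfrac12\,s\!\left(\frac{a-\sqrt x}2\right).$$
This expression is even in $\sqrt x$, so it is a polynomial in $x$ of degree $O(2^l\ell)$. It is bounded by one on $[0,1]$. It is within $\zeta_1$ of one on $[0,4^{-l-1}]$ and within $\zeta_1$ of zero on $[4^{-l},1]$.

Define $g_l(x)=x(\varphi_l(x)-\varphi_{l+1}(x))$ for $0\le l<L$, and $g_L(x)=x\varphi_L(x)$. Then
$$\sum_{l=0}^Lg_l(x)=x,\qquad |g_l|\le\mu_l:=2\cdot4^{-l}\ \text{ on }[0,1].$$
For $l<L$ we also have $|g_l|\le2\zeta_1$ on $[0,4^{-l-2}]$. At most $r_l:=8\cdot4^lN$ of the $x_j$ lie outside that interval.

*Step 3: the levels $l<L$.* Apply Proposition 4.3 to $g_l(B_0)$ with $\mu_l$, $r_l$, and
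$$\omega=\frac{2^l\varepsilon\sqrt N}{300L}.$$
For $G_\pm$ take $h_\pm(\tilde B_0)$, where $h_\pm$ is a Taylor polynomial of the exponential composed with $\pm tg_l$. Since $|tg_l|\le1$, Taylor degree $O(\ell)$ gives $|h_\pm|\le3$ and $|h_\pm-e^{\pm tg_l}|\le\zeta_1$ on $[0,1]$. By (5),
$$\|G_\pm-e^{\pm tg_l(B_0)}\|\le2\chi\zeta_1 .$$
All but at most $r_l$ eigenvalues of $e^{\pm tg_l(B_0)}-I$ have modulus at most $4t\zeta_1\le2\cdot4^L\zeta_1$. This matrix is therefore within $2\cdot4^L\chi\zeta_1$ of a matrix of rank at most $r_l$. Since $\xi\ge\varepsilon/(1200nL)$, both hypotheses on $G_\pm$ hold for large $C_1$.

The root-mean-square error at level $l$ is at most $\omega\mu_l\sqrt{r_l}\le\varepsilon N/(50L)$. Each application of $G_\pm$ costs $O(2^l\ell^2)$ products. By (4), the level costs
$$O\big(2^l\ell^5(1+\chi/\omega+\chi/\omega^2)\big)=O\big(\ell^5(2^l+LN+2^{-l}L^2N)\big).$$
The sum over $l<L$ is $O(N\ell^7)$.

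*Step 4: the last level.* Use $z^\top g_L(\tilde B_0)z$ with one Rademacher vector $z$, at a cost of $O(N\ell)$ products. By (5), this is within $n\zeta_1$ of $z^\top g_L(B_0)z$. Since $g_L(x)^2\le\mu_Lx$, the variance of the latter is at most
$$2\chi^2\mu_L\sum_jx_j\le2\chi^2N4^{-L}\le(\varepsilon N/70)^2,$$
where the last step uses (4).

The sum of all levels estimates $\mathrm{tr}(B_0)$ with root-mean-square error at most $\varepsilon N/50+\varepsilon N/70+n\zeta_1\le\varepsilon N/24$. Its error exceeds $\varepsilon N/8$ with probability at most $1/9$. The total failure probability is at most $2/40+1/9<1/4$. $\square$

*Proof of Theorem 4.1.* We may assume $f>0$. Its degree $d$ Chebyshev truncation $p$ satisfies
$$|p-f|\le\frac{2M_\rho\,\rho^{-d}}{\rho-1}\le\frac{\varepsilon m_f}4$$
on the interval. Hence $B=p(A)$ has positive eigenvalues and eigenvector matrix $X$. Its trace is within $(\varepsilon/4)\mathrm{tr}(f(A))$ of $\mathrm{tr}(f(A))$ and lies between $nm_f/2$ and $\tau_0:=2nM_\rho$.

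Let $i_*=\lceil\log_2(4M_\rho/m_f)\rceil=O(\ell)$. For $i=0,\dots,i_*$, apply Proposition 4.4 with bound $\tau_i$ and accuracy $\varepsilon/6$. Let $\Gamma_i$ be the median of $O(\ell\log(2/\eta))$ independent runs, so that the round fails with probability at most $\eta/(i_*+1)$. Set $\tau_{i+1}=\Gamma_i+\varepsilon\tau_i/6$.

If no round fails, then $\mathrm{tr}(B)\le\tau_{i+1}\le\mathrm{tr}(B)+\tau_i/2$ for every $i$, and so $\tau_{i_*}\le3\,\mathrm{tr}(B)$. The output $\Gamma=\Gamma_{i_*}$ is then within $(\varepsilon/2)\mathrm{tr}(B)\le(5\varepsilon/8)\mathrm{tr}(f(A))$ of $\mathrm{tr}(B)$. This gives the stated accuracy. Each product with $B$ or $B^\top$ costs $d$ products with $A$ or $A^\top$, which gives the stated count. $\square$

**Comparison of bounds.** Table 1 lists product counts for fixed nonconstant $f$, without logarithmic factors. The lower bounds hold in the ranges stated in section 5.

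*Table 1. Products needed under assumption (1).*

| Method | Relative error $\varepsilon$ | Additive error $\omega\sqrt n$ |
|---|---|---|
| Hutchinson [12] | $\chi^2/\varepsilon^2$ | $1+\chi^2/\omega^2$ |
| Hutch++ [13] | $\chi/\varepsilon$ | $1+\chi^2/\omega^2$ |
| Lower bound without $A^\top$ | $\chi/\varepsilon$ | $\chi^2/\omega^2$ |
| Theorems 4.1 and 4.2 | $(\chi/\varepsilon)^{2/3}+\chi^{1/2}/\varepsilon$ | $1+\chi/\omega+\chi/\omega^2$ |
| Lower bound with $A^\top$ | $(\chi/\varepsilon)^{1/2}+1/\varepsilon$ | $\chi/\omega+\chi/\omega^2$ |

## 5. Lower bounds.

Let $f$ be real, continuous, and nonconstant on $[\lambda_{\min},\lambda_{\max}]$, and write $\mathrm{osc}(f)=\max f-\min f$.

**Theorem 5.1.** *There are absolute constants $c,C>0$ with the following property. Let $\chi\ge1$, and consider a randomized adaptive algorithm that makes at most $Q\ge1$ products. For some $A\in\mathbb R^{n\times n}$ satisfying (1), its error in estimating $\mathrm{tr}(f(A))$ is at least*
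$$c\,\mathrm{osc}(f)\min\{n,\ e_Q\sqrt n\}$$
*with probability greater than $1/3$, where:*

*(a) $e_Q=\chi/\sqrt Q$, if the algorithm does not use $A^\top$ and $n\ge CQ$;*

*(b) $e_Q=\chi/Q+\sqrt{\chi/Q}$, if it may use $A^\top$ and $n\ge C(Q^2+Q^3/\chi)$.*

Below, $c_f$ denotes a small positive constant that depends only on $f$. Put $q=1+\chi/\omega+\chi/\omega^2$. Part (b) shows that error $\omega\sqrt n$ requires order $\chi/\omega+\chi/\omega^2$ products whenever $n\ge2Cq^3$ and $\omega\le c_f\sqrt n$. In this range, Theorem 4.2 is optimal up to its logarithmic factors.

**Corollary 5.2.** *Let $\varepsilon$ be sufficiently small in terms of $f$. To achieve relative error $\varepsilon$ with probability $2/3$ on all matrices satisfying (1) of dimension $O(\chi/\varepsilon)$, an algorithm needs at least $c_f\chi/\varepsilon$ products without $A^\top$. With $A^\top$, it needs at least $c_f(\sqrt{\chi/\varepsilon}+1/\varepsilon)$.*

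*Proof.* Use (a) with $Q=\lceil c_f\chi/\varepsilon\rceil$ and $n=\lceil CQ\rceil$. The error is at least a constant times $\mathrm{osc}(f)\min\{n,\chi\}$. This exceeds $\varepsilon n\max|f|$ when $c_f$, and then $\varepsilon$, are small.

If $\chi\ge1/\varepsilon$, part (b) gives the same conclusion with $Q=\lceil c_f\sqrt{\chi/\varepsilon}\rceil\le\chi$ and $n=\lceil2CQ^2\rceil$. If $\chi<1/\varepsilon$, use (a) with $\chi=1$. The matrices are then symmetric, so the transpose adds nothing. $\square$

### 5.1. Reduction to inner products.

Our hard matrices are built from involutions. For $a\ge1$ let
$$J(a)=\begin{pmatrix}0&a\\1/a&0\end{pmatrix}.$$
Then $J(a)^2=I$, and $J(a)$ is similar to a symmetric matrix through $\mathrm{diag}(a^{1/2},a^{-1/2})$. For $\theta=\pm1$, let $J_\theta$ be a direct sum of blocks $J(a)$ with $a\le\chi$ and one block $\theta I_\delta$. Thus $\mathrm{tr}(J_\theta)=\theta\delta$.

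Let $f$ attain its maximum and minimum at $\lambda_+$ and $\lambda_-$, and let $U$ be Haar orthogonal. The matrix
$$A=\tfrac12(\lambda_++\lambda_-)I+\tfrac12(\lambda_+-\lambda_-)\,UJ_\theta U^\top$$
satisfies (1), and the two values of $\mathrm{tr}(f(A))$ differ by $\delta\,\mathrm{osc}(f)$. It suffices to show that, for $\delta$ of order $\min\{n,e_Q\sqrt n\}$, the outputs for $\theta=\pm1$ have total variation distance less than $1/3$.

We use the following *Gram model* for a fixed matrix $J$. A procedure keeps a list of hidden vectors, initially independent standard Gaussians $g_1,\dots,g_Q$. In each of $Q$ rounds it chooses the coefficients of a linear combination $x$ of listed vectors. Then $Jx$ is appended to the list, together with $J^\top x$ if transposes are allowed. The procedure is told all inner products of listed vectors and nothing else.

**Lemma 5.3.** *Let $n>3Q$. For every algorithm that makes $Q$ products, there is a randomized procedure in the Gram model whose output has the same law as the output of the algorithm on $UJU^\top$. The procedure does not depend on $J$.*

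*Proof.* Generate $U$ only as it is needed. At each moment, $U$ has been fixed on a subspace $\mathcal L$ spanned by known combinations of listed vectors, and the procedure stores their images. Conditionally, $U$ is uniform among the orthogonal matrices with this restriction.

Split a query $v$ into its components in $U\mathcal L$ and $(U\mathcal L)^\perp$. If the second is nonzero, the preimage of its direction is uniform on the unit sphere of $\mathcal L^\perp$. Generate this preimage by projecting the next unused $g_i$ onto $\mathcal L^\perp$ and normalizing. Then $x=U^\top v$ is a known combination of listed vectors, and we add it to $\mathcal L$.

To return $UJx$, split $Jx$ into its components in $\mathcal L$ and $\mathcal L^\perp$. The image of the first is known. The image of the second has known length and a uniform direction in $(U\mathcal L)^\perp$, which the procedure samples. Add $Jx$ to $\mathcal L$. Products with the transpose are handled in the same way. Every step uses only inner products. $\square$

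### 5.2. Algorithms without the transpose.

Write $\mathcal W_p(\nu)$ for the $p\times p$ Wishart law with $\nu$ degrees of freedom and identity scale. We use three standard facts [14, section 3.2].

- For $\nu\ge p$, its density is proportional to $\det(W)^{(\nu-p-1)/2}e^{-\mathrm{tr}(W)/2}$.
- For $\nu>p+1$, we have $\mathbb EW^{-1}=I/(\nu-p-1)$.
- For $p=2Q\le\nu$, the Schur complement of a $Q\times Q$ diagonal block has law $\mathcal W_Q(\nu-Q)$. It is independent of that block and of the off-diagonal blocks.

*Proof of Theorem 5.1(a).* Let $\delta_0=\frac1{10}\min\{n,\chi\sqrt{n/Q}\}$, which is at least 4 for large $C$. Choose an integer $\delta\in[\delta_0/2,\delta_0]$ with the parity of $n$. Use $\nu=(n-\delta)/2$ blocks $J(\chi)$. For large $C$ we have $\nu\ge2Q$ and $\nu-Q-1\ge n/3$.

Let $G=[g_1,\dots,g_Q]$. Since $J_\theta^2=I$, all information in the Gram model is contained in the Gram matrix of $[G,J_\theta G]$. Concatenate the two rows of $G$ that belong to each $2\times2$ block. These blocks contribute a fixed linear function of the resulting matrix $W\sim\mathcal W_{2Q}(\nu)$.

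Let $\tan\phi=1/\chi$. The vector $(\cos\phi,\theta\sin\phi)$ is a unit eigenvector of $J(\chi)$ with eigenvalue $\theta$. A row $g$ in the block $\theta I_\delta$ therefore contributes exactly what the pair of rows $(g\cos\phi,\theta g\sin\phi)$ would contribute in a block $J(\chi)$. So the data are one fixed function of $W^\theta=W+Z_\theta$. Here $Z_\theta$ is an independent $\mathcal W_Q(\delta)$ matrix supported on the subspace
$$\mathcal E_\theta=\{(g\cos\phi,\theta g\sin\phi):g\in\mathbb R^Q\}.$$

Write $M_{[\theta]}$ for the compression of $M$ to $\mathcal E_\theta^\perp$. Adding $Z_\theta$ leaves $W_{[\theta]}$ and the off-diagonal blocks unchanged. It changes the law of the Schur complement from $\mathcal W_Q(\nu-Q)$ to $\mathcal W_Q(\nu-Q+\delta)$. Hence the density of $W^\theta$ relative to $\mathcal W_{2Q}(\nu)$, at $M$, is proportional to $(\det M/\det M_{[\theta]})^{\delta/2}$. The constant is the same for both signs, so
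$$\mathrm{KL}(W^+\|W^-)=\frac\delta2\,\mathbb E\big[\log\det W^+_{[-]}-\log\det W^+_{[+]}\big].$$

Now $W^+_{[+]}=W_{[+]}$, and $W^+_{[-]}=W_{[-]}+\sin^2(2\phi)Z$ with $Z\sim\mathcal W_Q(\delta)$ independent of $W$. Both $W_{[+]}$ and $W_{[-]}$ have law $\mathcal W_Q(\nu)$. Concavity of $\log\det$ and the bound $\sin2\phi\le2/\chi$ give
$$\mathrm{KL}(W^+\|W^-)\le\frac\delta2\sin^2(2\phi)\,\mathbb E\,\mathrm{tr}\big(W_{[-]}^{-1}Z\big)\le\frac{2\delta^2Q}{\chi^2(\nu-Q-1)}\le0.06 .$$
By Pinsker's inequality, the total variation distance is less than $1/3$. $\square$

### 5.3. Algorithms with the transpose.

With the transpose, an algorithm can build many short Krylov sequences, a few long ones, or adaptive mixtures of them. The next lemma handles all of these at once. An *extension* of a space $\mathcal V\subset\mathbb R^Q[y]$ of vector polynomials adjoins one polynomial $y\,p(y)$ with $p\in\mathcal V$.

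**Lemma 5.4.** *Let $\mathcal V$ be obtained from the constant polynomials by at most $k$ extensions. Let $N>2k$, and for $1\le j\le N$ put $\vartheta_j=(2j-1)\pi/(2N)$ and $y_j=\sin^2(\vartheta_j/2)$. There are real $Q\times Q$ matrices $D_j$ such that*
$$p(0)^\top q(0)=\sum_{j=1}^Np(y_j)^\top D_j\,q(y_j)\quad\text{for all }p,q\in\mathcal V,\qquad\sum_{j=1}^N\|D_j\|_F^2\le\frac{Q+4k}N .$$

*Proof.* Write $\hat p(z)=p((2-z-z^{-1})/4)$, so that $\hat p(1/z)=\hat p(z)$. A *factor* is a matrix $R_u(z)=I+(z-1)uu^\top$ with $u$ a real unit vector. A factor is symmetric, equals $I$ at $z=1$, has inverse $R_u(1/z)$, and is unitary for $|z|=1$.

There is a product $\Phi$ of at most $k$ factors such that $\Phi\hat p$ is a polynomial in $z$ for every $p\in\mathcal V$. To see this, start with $\Phi=I$. When $yp$ is adjoined, $\Phi\,\widehat{yp}$ equals $w/z$ plus a polynomial, for some $w\in\mathbb R^Q$. If $w\ne0$, replace $\Phi$ by $R_{w/\|w\|}\Phi$, which removes the pole.

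Let $\Psi=\Phi^\top\Phi$. Then $\Psi(1)=I$ and $\Psi(1/z)=\Psi(z)^{-1}$. Define the Laurent polynomial
$$D(z)=\frac{z\Psi(z)-\Psi(1/z)}{z-1}.$$
For $p,q\in\mathcal V$, the function $a(z)=(\Phi\hat p)^\top(\Phi\hat q)=\sum_ia_iz^i$ is a polynomial of degree at most $4k$. Moreover,
$$\hat p^\top D\hat q=\frac{za(z)-a(1/z)}{z-1}=\sum_ia_i\,(z^{-i}+\dots+z^{i}).$$
The constant term is $a(1)=p(0)^\top q(0)$. Averaging over the $2N$ points $e^{\pm\mathrm i\vartheta_j}$ extracts the constant term of any Laurent polynomial of degree at most $4k<2N$. So $D_j=\mathrm{Re}\,D(e^{\mathrm i\vartheta_j})/N$ gives the required identity.

On the unit circle, $\|D\|_F^2$ is also a Laurent polynomial of degree at most $4k$. It therefore remains to show that its mean is at most $Q+4k$. By unitarity,
$$\|D(z)\|_F=\left\|\frac{z\Psi(z)^2-I}{z-1}\right\|_F.$$
Since $zI$ is a product of $Q$ factors, $z\Psi^2=R_{u_1}\cdots R_{u_h}$ with $h\le Q+4k$. Telescoping gives
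$$\frac{z\Psi^2-I}{z-1}=\sum_{i=1}^hw_i(z)u_i^\top,\qquad w_i=R_{u_1}\cdots R_{u_{i-1}}u_i .$$
On the circle each $w_i$ has unit length. For $i<i'$ we have $w_i^*w_{i'}=u_i^\top R_{u_i}\cdots R_{u_{i'-1}}u_{i'}$. This is $z$ times a polynomial, so it has mean zero. Hence the mean of $\|D\|_F^2$ equals $h$. $\square$

The second lemma deals with adaptivity. The *affinity* of two densities is $\alpha=\int\sqrt{p_+p_-}$, and their total variation distance is at most $\sqrt{1-\alpha^2}$.

**Lemma 5.5.** *Let $w$ have density $p$ on a Euclidean space. A procedure observes finitely many numbers $o_i=\langle a_i,w\rangle+\theta c_i$, where $(a_i,c_i)$ is a measurable function of the earlier observations. Suppose that for every sequence of observations there is a vector $h$ with $\|h\|\le b$ and $\langle a_i,h\rangle=c_i$ for all $i$. Then the laws of the observations for $\theta=\pm1$ have affinity at least*
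$$\mathbb E\inf_{\|h\|\le b}\frac{\sqrt{p(w+h)\,p(w-h)}}{p(w)} .$$

*Proof.* Along each run, $c_i$ depends linearly on $a_i$. We may therefore apply Gram–Schmidt, discard redundant observations, and assume that the $a_i$ are orthonormal. Bessel's inequality gives $\sum c_i^2\le b^2$. Append observations with $c_i=0$ until the $a_i$ form a basis. This can only decrease the affinity.

Put $u(o)=\sum o_ia_i$ and $h(o)=\sum c_ia_i$. For each $\theta\in\{-1,0,1\}$, the map $o\mapsto u(o)-\theta h(o)$ is the inverse of $w\mapsto o$. It preserves Lebesgue measure, by Fubini's theorem and induction on the dimension, because $(a_i,c_i)$ depends only on $o_1,\dots,o_{i-1}$. Thus $o$ has density $p(u(o)-\theta h(o))$, and the affinity is
$$\int\sqrt{p(u(o)-h(o))\,p(u(o)+h(o))}\;do .$$
Bound the integrand below by its infimum over $\|h\|\le b$, and change variables from $o$ to $u$. $\square$

*Proof of Theorem 5.1(b).* For $\chi<2$, use part (a) with $\chi=1$. Assume now that $\chi\ge2$.

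*The matrices.* Take $N=37Q$ and the nodes $y_j$ of Lemma 5.4. Put
$$\chi_0=\frac{\chi-\chi^{-1}}2\ge\frac{3\chi}8,\qquad s_j=\chi_0\sqrt{y_j},\qquad\gamma_j=\sqrt{1+s_j^2},\qquad\Sigma=\sum_{j=1}^N\gamma_j^{-2}.$$
Since $\sqrt{y_j}\ge j/(2N)$, we have $\Sigma\le\min\{\pi N/\chi_0,\ 7N^2/\chi_0^2\}$. Hence $\Sigma^{-1/2}$ is at least a constant times $e_Q$.

Let $\delta_0=10^{-4}\min\{n,\sqrt{n/\Sigma}\}$. For large $C$, the hypothesis on $n$ gives $\delta_0\ge8Q$. Choose an integer $\delta\in[\delta_0/2,\delta_0]$ with the parity of $n$. Choose integers
$$\nu_j\ge\frac n{8N}+\frac n{8\Sigma\gamma_j^2}\qquad\text{with}\qquad 2\sum_j\nu_j=n-\delta .$$
This is possible because the lower bounds sum to $n/4$ and $N\le n/8$. Let $J_\theta$ consist of $\nu_j$ copies of $J(\gamma_j+s_j)$ for each $j$, together with $\theta I_\delta$. Note that $\gamma_j+s_j\le\chi$.

*The listed vectors.* Let $K$ and $S$ be the symmetric and skew-symmetric parts of $J_\theta$. Let $Y$ be diagonal, equal to $y_j$ on the blocks of type $j$ and to zero on the last block. Then $Y$ commutes with $K$ and $S$, and
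$$KS=-SK,\qquad S^2=-\chi_0^2Y,\qquad K^2=I+\chi_0^2Y.\tag{6}$$
For $p\in\mathbb R^Q[y]$ write $[p]=\sum_ip_i(Y)g_i$. By (6), each listed vector has the form
$$[p^{(0)}]+K[p^{(1)}]+S[p^{(2)}]+KS[p^{(3)}].$$
The four polynomials can be computed from the choices of the procedure, without knowing $\theta$. Each round requires at most four extensions. So all these polynomials lie in a space $\mathcal V_0$ obtained by at most $4Q$ extensions. Since $\dim\mathcal V_0\le5Q$, the space $\mathcal V_1=\mathcal V_0+y\mathcal V_0$ is obtained by at most $9Q$ extensions.

*The observations.* The rows of $G$ in the blocks of type $j$ give a matrix $W_j\sim\mathcal W_{2Q}(\nu_j)$, with $Q\times Q$ blocks $W_j^{11},W_j^{12},W_j^{21},W_j^{22}$. The last $\delta$ rows give $Z\sim\mathcal W_Q(\delta)$. These matrices are independent. We reveal $Z$, and condition on it and on the internal randomness of the procedure.

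By (6), each inner product is a sum of terms $[p]^\top R\,[q]$ with $R\in\{I,K,S,KS\}$. The terms with $R=K$ come from pairing $I$ with $K$, or from $S^\top KS=(KS)^\top S=-\chi_0^2YK$. In these terms we may therefore take $p,q\in\mathcal V_1$, and
$$[p]^\top K[q]=\sum_j\gamma_j\,p(y_j)^\top\big(W_j^{12}+W_j^{21}\big)q(y_j)+\theta\,p(0)^\top Zq(0).\tag{7}$$
The remaining terms do not involve $\theta$. Apart from known constants, they are linear in $W_j^{11}$, $W_j^{22}$, and $W_j^{12}-W_j^{21}$.

The observations thus have the form in Lemma 5.5, with $w=(W_j)_j$. We use the norm $\|w\|^2=\sum_j\|W_j\|_F^2/\nu_j$. On impossible observations, let the procedure make arbitrary fixed choices.

*Hiding the sign.* The space $\mathcal V_1+Z\mathcal V_1$ is obtained by at most $18Q$ extensions. Lemma 5.4 gives matrices $D_j$ for this space with $\sum_j\|D_j\|_F^2\le73/37<2$. Let $H_j$ be the symmetric part of $ZD_j$. Apply the lemma to the pairs $(Zp,q)$ and $(Zq,p)$ and average. This gives
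$$p(0)^\top Zq(0)=\sum_jp(y_j)^\top H_j\,q(y_j)\qquad\text{for }p,q\in\mathcal V_1 .$$
Define $h=(h_j)_j$ by
$$h_j=\frac1{2\gamma_j}\begin{pmatrix}0&H_j\\H_j&0\end{pmatrix}.$$
Adding $h$ to $w$ changes (7) by exactly the coefficient of $\theta$, and it leaves the other terms unchanged. Since $\nu_j\gamma_j^2\ge n/(8\Sigma)$,
$$\|h\|^2=\sum_j\frac{\|H_j\|_F^2}{2\nu_j\gamma_j^2}\le\frac{8\|Z\|^2\Sigma}{n}.$$

*Conclusion.* For a $\nu\times p$ standard Gaussian matrix with $\nu\ge p$, each of the bounds
$$\sigma_{\max}\le\sqrt\nu+\sqrt p+x,\qquad\sigma_{\min}\ge\sqrt\nu-\sqrt p-x$$
fails with probability at most $e^{-x^2/2}$ [5, Theorem II.13]. Since $\delta\ge4Q$, we have $\|Z\|\le16\delta$ except with probability $e^{-2\delta}<0.001$. On this event, Lemma 5.5 applies with $b^2=2048\cdot10^{-8}$.

Also $\nu_j\ge CQ/296$. For large $C$, we therefore have $W_j\succeq(\nu_j/4)I$ for all $j$, except with probability $\sum_je^{-\nu_j/32}\le0.001$. On that event, take any $h$ with $\|h\|\le b$ and put $F_j=W_j^{-1/2}h_jW_j^{-1/2}$. Then $\sum_j\nu_j\|F_j\|_F^2\le16b^2<1/2$. The Wishart density gives
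$$\frac{\sqrt{p(w+h)\,p(w-h)}}{p(w)}=\prod_j\det(I-F_j^2)^{(\nu_j-2Q-1)/4}\ge\exp\Big(-\frac12\sum_j\nu_j\|F_j\|_F^2\Big)\ge e^{-8b^2}.$$
The affinity is at least $0.99$. The total variation distance is therefore at most $0.001+\sqrt{1-0.99^2}<1/3$. $\square$

## 6. Conclusions.

The relative error guarantee of [19] extends to real matrices with real spectrum and eigenvector condition number at most $\chi$, at a cost sublinear in $\chi$. Products with the transpose are necessary for this. For additive error in sufficiently large dimension, and for fixed nonconstant analytic $f$, symmetrized SLQ uses the optimal number of products up to logarithmic factors.

For relative error in the worst dimension, a gap remains between $(\chi/\varepsilon)^{1/2}+1/\varepsilon$ and $(\chi/\varepsilon)^{2/3}+\chi^{1/2}/\varepsilon$. Extending Theorem 5.1(b) to all $n\ge CQ$ would close it, up to logarithms. We have not optimized the logarithmic factors, analyzed rounding errors, or tested the method numerically.
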